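# Guaranteed convergence properties of the Gibbs sampler from local Gaussian approximations to a log-concave target

Claude

*Autonomous unpublished manuscript*

Roberts and Sahu (2001) forecast the convergence of a Gibbs sampler from the Hessian of the log target at its mode, and justified the forecast for targets with a Gaussian limit. This article shows that the Gaussian calculation gives a rigorous bound, with no approximate normality, if it is repeated away from the mode. The negative log density is assumed only to have a continuous, positive definite Hessian on a product of intervals. Then, in any dimension and for any blocking and updating order, the $L^2$ contraction factor of one sweep is at most that of the slowest local Gaussian approximation. No constant is lost, and no condition number is involved. The same comparison holds for the rates of convergence of two-block, tree-structured, forward–backward and random scan samplers, but it fails for the rate of a general three-block sweep. From a warm start, the slowest approximation can be replaced by a typical one, at the price of an explicit tail term. Run lengths are derived for binomial and Poisson mixed models with known variance components.

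KEY WORDS: Gauss–Seidel iteration; Generalized linear mixed models; Laplace approximation; Log-concavity; Markov chain Monte Carlo; Maximal correlation.

## 1 Introduction

The Gibbs sampler is completely understood for Gaussian targets. It is an autoregression whose coefficient matrix $B$ is an explicit function of the precision matrix, and its rate of convergence is the spectral radius $\rho(B)$ (Roberts and Sahu, 1997). Roberts and Sahu (2001) proposed to use this for a general posterior $\pi\propto e^{-U}$, taking the Hessian of $U$ at the mode as the precision matrix. Their justification is a limit theorem in fixed dimension. They closed with two questions: how far from normality may the target be, and does the method survive in high dimensions?

This article answers both questions for log-concave targets, as far as upper bounds are concerned. Every point $x$ supplies a Gaussian approximation, with precision matrix $Q(x)=\nabla^2U(x)$. Let $P$ be the operator of one sweep for $\pi$, and let $\|P\|$ and $\rho(P)$ be its norm and spectral radius on the mean zero functions in $L^2(\pi)$. We call $\rho(P)$ the rate of convergence. Let $r(x)$ be the norm of the same sweep for the Gaussian approximation at $x$, which is a matrix calculation. If $Q$ is continuous and positive definite on a product of intervals, we prove that

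$$\|P\|\le \sup_x r(x). \tag{1}$$

Neither the dimension nor any measure of non-normality appears. The Hessian may be unbounded, may approach zero and may change arbitrarily quickly. Only the correlation structure of each separate $Q(x)$ matters.

When $\bar r=\sup_x r(x)<1$, this settles both the burn-in and the run length. The chi-squared divergence from $\pi$ is multiplied by at most $\bar r^{\,2}$ in each sweep. In stationarity, an ergodic average of $N$ iterates satisfies

$$\operatorname{Var}(\bar g_N)\le \frac{\operatorname{Var}_\pi (g)}{N}\,\frac{1+\bar r}{1-\bar r},$$

since the lag $t$ autocorrelation is at most $\bar r^{\,t}$.

The supremum in (1) may be determined by points that the sampler rarely visits. Our second result replaces it by any chosen level, for starting distributions with bounded density relative to $\pi$. The error is a posterior expectation over the set where the level is exceeded. Nothing is assumed about the shape of that set or of its complement.

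Much earlier work stays near a Gaussian. Amit (1996) studied perturbations of Gaussian targets. Ascolani and Zanella (2024) extended the limit theorem of Roberts and Sahu to warm starts, and to hierarchical models that reduce to a chain of fixed dimension.

The closest non-asymptotic result is due to Ascolani, Lavenant and Zanella (2024). They prove sharp entropy contraction for the random scan under strong log-concavity, and Power (2026) extends this to unequal selection probabilities. Up to separable convex terms, these results compare a lower bound on the Hessian over all points with an upper bound on its diagonal blocks over all points. We compare the two at the same point. For twice continuously differentiable $U$ our random scan bound contains their spectral gap bounds, though not their entropy bounds, and it can be informative when their condition number is infinite. Chak and Zanella (2025) localize the condition number for the random scan in generalized linear models with Gaussian covariates.

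Deterministic sweeps have been treated by Dobrushin conditions (Wang and Wu, 2014), by conductance (Goyal *et al.*, 2025) and by comparison with the random scan (Chlebicka *et al.*, 2023; Gaitonde and Mossel, 2024; Blanca and Rafid, 2026). The comparisons lose a power of the number of blocks or of the interaction degree. By contrast, (1) is an equality for every Gaussian target.

The proof builds on three existing ideas. It uses a triangular vector field, the linearization of the Knothe–Rosenblatt map that Ascolani *et al.* (2024) brought to the Gibbs sampler. It bounds this field by the Bochner integration by parts familiar from proofs of the Brascamp–Lieb (1976) inequality; Kook and Vempala (2026) also use divergence equations to bound spectral gaps, for hit-and-run algorithms. Finally, it telescopes a product of projections in the manner of Xu and Zikatanov (2002). The new observation is that, when the field is triangular in the order of the sweep, its derivatives drop out of the telescoped sum. What remains at each point is exactly the Gaussian matrix calculation.

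Section 2 describes the method. Section 3 treats mixed models and gives a counterexample. The main theorems and their proofs are in Section 4, and Section 5 discusses limitations.

## 2 Proposed Methodology

### 2.1 Local Correlation Structure

Partition $x\in\mathbb R^d$ into blocks $x_1,\dots,x_k$, updated in this order. Write $\mathbb E$ for expectation under $\pi$, and $E_i$, $\operatorname{Var}_i$, $\operatorname{Cov}_i$ for conditional moments given $x_{-i}$. Then $P=E_1\cdots E_k$. Its adjoint $P^*=E_k\cdots E_1$ acts on densities relative to $\pi$. We use $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|_p$ for $L^p$ norms.

Split the Hessian as $Q=D+L+L^\top$, with $D$ block diagonal and $L$ strictly block lower triangular. At each point put

$$B=-(D+L)^{-1}L^\top,\qquad r=|Q^{1/2}BQ^{-1/2}|,\qquad \tau=\frac1{1-r^2}. \tag{2}$$

Thus $B$ is the matrix of Roberts and Sahu, and $\tau(x)$ is the time scale, in sweeps, forecast at $x$.

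The following classical Gauss–Seidel identity is convenient:

$$\tau-1=\max_{w\ne0}\frac{(Lw)^\top D^{-1}(Lw)}{w^\top Qw}. \tag{3}$$

To check it, let $z=Bv$ and $u=v-z=(D+L)^{-1}Qv$. Then $Qv=(D+L)u$ and $Qz=-L^\top u$, so

$$v^\top Qv-z^\top Qz=u^\top Du,\qquad z^\top Qz=u^\top LQ^{-1}L^\top u .$$

The map $v\mapsto u$ is invertible. Hence $r<1$ and $r^2/(1-r^2)=|Q^{-1/2}L^\top D^{-1/2}|^2$, which gives (3) on transposing.

The random scan with selection probabilities $\theta_i>0$ has operator $R=\sum_i\theta_iE_i$. Let $\Theta$ be block diagonal with blocks $\theta_iI$. The Gaussian rate for this scan is $1-\gamma$, where $\gamma(x)$ is the smallest eigenvalue of $\Theta D^{-1}Q$ at $x$.

### 2.2 Rate of Convergence

If $\tau$ is bounded, (1) gives $\rho(P)\le\|P\|\le(1-1/\sup\tau)^{1/2}$. Otherwise, or if this is too pessimistic, choose a level $T\ge1$. The points where $\tau>T$ are charged through

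$$\eta(T)=\sum_{i=2}^k\eta_i(T).$$

For a scalar block, set

$$\eta_i(T)=\mathbb E\big[(\tau-T)_+\,Q_{ii}\,m_i^2\big],\qquad m_i(x)=\frac{\min\{\pi(X_i\le x_i\mid x_{-i}),\ \pi(X_i\ge x_i\mid x_{-i})\}}{\pi(x_i\mid x_{-i})}. \tag{4}$$

Here $m_i$ is the Mills ratio of the full conditional distribution. For a vector block, set

$$\eta_i(T)=C_0\,\Big(\mathbb E\big[(\tau-T)_+^2\,|Q_{ii}|^2\big]\ \mathbb E|X_i-\mathbb EX_i|^4\Big)^{1/2}, \tag{5}$$

where $C_0$ is the universal constant of Lemma 2 below. The first block contributes nothing.

A starting distribution $\nu$ is $M$-*warm* if $\nu\le M\pi$. For such a start, Theorem 2 gives

$$\|\nu P^t-\pi\|_{TV}^2\le M\Big(1-\frac1T\Big)^t+M^2\eta(T), \tag{6}$$

where $\|\cdot\|_{TV}$ is the $L^1$ distance between densities. By the Cauchy–Schwarz inequality, $\eta(T)$ is at most a power of $\pi(\tau>T)$ times moments of the quantities in (4) and (5). If that probability is exponentially small in the dimension, polynomial bounds on the moments are enough.

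### 2.3 Implementation

```
STEP I:    Obtain the Hessian Q(x) as a function of x.
STEP II:   Obtain τ(x), or an upper bound on it, from (3).
STEP III:  Take T = sup τ, or any T with η(T) ≤ ε²/(2M²).
STEP IV:   Run at least T log(2M/ε²) sweeps from an M-warm start.
```

By (6) the total variation error is then at most $\epsilon$. The guarantee requires an analytic bound in Step III, as in the examples below. A Monte Carlo estimate of $\eta(T)$ would give only a diagnostic.

The weights in (4) cannot be discarded. For small $\delta>0$ consider

$$U(x_1,x_2)=\tfrac12|x|^2+n(|x_1-x_2|-\delta)_+^3 .$$

Here $\tau=1$ at the mode, and $\pi(\tau>1)\to0$ as $n\to\infty$. Yet in that limit a sweep moves each coordinate by at most $2\delta$. So neither the mode nor the probability of the exceptional set is sufficient on its own.

## 3 Examples

The results of this section use Theorems 1 and 2 and Corollary 1, which are proved independently in Section 4.

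### 3.1 Mixed Model Example

Let observation $s$ have negative log likelihood $\ell_s(\zeta_s)$, with $\ell_s''$ continuous and positive, where

$$\zeta=Z_0\beta+\sum_{j=1}^FZ_jb_j,\qquad b_j\sim N(0,\sigma_j^2I)\ \text{ independently}.$$

The matrix $Z_0$ has full column rank. For $j\ge1$, $Z_j$ is the incidence matrix of a factor. The factors may be crossed or nested, with any degree of imbalance. The $\sigma_j^2$ are known, the prior on $\beta$ is flat or normal, and the posterior is assumed proper.

A sweep updates $\beta$ as one block and then the random effects singly, factor by factor. This is the non-centered parameterization.

Let $W=\operatorname{diag}\{\ell_s''(\zeta_s)\}$. The matrix $Z_j^\top WZ_j$ is diagonal, and its entry $J_{jl}(x)$ is the observed information at level $l$ of factor $j$. Put $\lambda_j(x)=\sigma_j^2\max_lJ_{jl}(x)$.

**Proposition 1** *At every point, $\tau\le1+\sum_{j=1}^Fj\lambda_j$.*

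**Proof:** Let $w=(w_0,\dots,w_F)$ and $\xi=\sum_{j\ge0}Z_jw_j$, and write $|\xi|_W^2=\xi^\top W\xi$. Then

$$w^\top Qw\ge|\xi|_W^2+\sum_{j\ge1}|w_j|^2/\sigma_j^2 .$$

The rows of $Lw$ belonging to factor $i$ are $Z_i^\top W\xi_i$, where $\xi_i=\xi-\sum_{j\ge i}Z_jw_j$. Put $\Lambda_i=\sum_{j\ge i}\lambda_j$. Since $|Z_jw_j|_W^2\le\lambda_j|w_j|^2/\sigma_j^2$, the Cauchy–Schwarz inequality gives $|\xi_i|_W^2\le(1+\Lambda_i)\,w^\top Qw$. The contribution of factor $i$ to the numerator of (3) is therefore

$$\xi_i^\top WZ_i(Z_i^\top WZ_i+\sigma_i^{-2}I)^{-1}Z_i^\top W\xi_i\le\frac{\lambda_i}{1+\lambda_i}|\xi_i|_W^2\le\Lambda_i\,w^\top Qw .$$

Finally, $\sum_i\Lambda_i=\sum_jj\lambda_j$. □

### 3.2 Binomial Example

For binomial data with the logit link, let $n_j$ be the largest total number of trials at a level of factor $j$. Then $J_{jl}\le n_j/4$, and Theorem 1 gives

$$\frac1{1-\|P\|^2}\le1+\frac14\sum_{j=1}^Fj\,\sigma_j^2n_j .$$

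The bound does not depend on the responses, the covariates or the number of levels. It holds under a flat prior, when the posterior is not strongly log-concave.

With one factor the sampler has effectively two blocks, and Corollary 1 gives

$$\rho(P)\le\frac{\sigma_1^2n_1}{4+\sigma_1^2n_1}.$$

This is the exact rate for a balanced normal one-way model with a flat prior on the mean and information $n_1/4$ per group. Gelfand *et al.* (1996) used such normal analogies to choose parameterizations; here the analogy is a proved bound.

The largest plate in the seed data of Crowder (1978) has 81 seeds. With the fixed effects updated jointly and $\sigma_1$ held at $0.3$, the true rate is therefore below $0.65$.

### 3.3 Poisson Example

For Poisson counts with the log link, $J_{jl}$ is the sum of the Poisson means at level $l$ of factor $j$. It is unbounded, so we use (6). The epilepsy model in Roberts and Sahu (2001), with its variances held fixed, is a case with $F=2$.

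Let $q$ be the total number of random effects. Let $N_j=\max_l\mathbb EJ_{jl}$ be the largest fitted count for factor $j$.

**Proposition 2** *For an even integer $p\ge2$, put $T_p=e\sum_{j=1}^Fj\{3+2\sigma_j^2(N_j+p)\}$. For every $M$-warm $\nu$,*

$$\|\nu P^t-\pi\|_{TV}^2\le Me^{-t/T_p}+2(MqT_p)^2e^{-p}.$$

Since $T_p\le pT_2/2$, accuracy $\epsilon$ needs $p$ only of order $\log(MqT_2/\epsilon)$. In particular, if $F$, the variances and the fitted counts stay bounded, then $O(\log q)$ sweeps suffice for fixed $M$ and $\epsilon$. This holds even with one observation per random effect.

**Proof:** Fix a random effect $b$, with prior variance $\sigma^2$, information $J$ and observed total count $y$ at its level. Let $N$ be the value of $N_j$ for its factor. Put

$$S=\partial_bU=J-y+b/\sigma^2,\qquad h=\sigma^2\partial_b^2U=1+\sigma^2J .$$

Then $h=A+\sigma^2S$, where $A=1+\sigma^2y-b$.

Work first under the full conditional distribution of $b$, where all moments are finite. Integration by parts gives $E S=0$ and $\sigma^2ES^p=(p-1)E[S^{p-2}h]$. By Hölder's inequality, $\sigma^2\|S\|_p^2\le p\|h\|_p$. Hence $\|h\|_p\le\|A\|_p+\sigma(p\|h\|_p)^{1/2}$, and so

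$$\|h\|_p\le2\|A\|_p+\sigma^2p .$$

By Minkowski's inequality the same holds under $\pi$.

By Prékopa's theorem, the marginal density of $b$ is a $N(0,\sigma^2)$ density times a log-concave function. Its absolute central moments of order at least one are then at most those of $N(0,\sigma^2)$ (Brascamp and Lieb, 1976, Theorem 5.1). Thus $\|b-\mathbb Eb\|_p\le\sigma\sqrt p$. Also $\mathbb EA=\mathbb Eh\in[1,1+\sigma^2N]$. Therefore

$$\|h\|_p\le2(1+\sigma^2N)+2\sigma\sqrt p+\sigma^2p\le3+2\sigma^2(N+p).$$

Let $Y=\sum_jj(1+\lambda_j)$. Then $\tau\le Y$ by Proposition 1, and every $h$ is at most $Y$. Each $1+\lambda_j$ is a maximum of at most $q$ variables $h$, so $\|Y\|_p\le q^{1/p}T_p/e$.

Since $\partial_b^2U\ge\sigma^{-2}$, the tail in the direction in which $U$ increases shows that the Mills ratio satisfies $m\le\int_0^\infty e^{-s^2/2\sigma^2}ds\le\sqrt2\,\sigma$. Thus $Q_{bb}m^2\le2Y$, and

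$$\eta(T_p)\le2q\,\mathbb E\big[Y^2 1_{\{Y>T_p\}}\big]\le2qT_p^2\,\mathbb E(Y/T_p)^p\le2q^2T_p^2e^{-p}.$$

Now apply (6). □

### 3.4 A Three-Component Counterexample

Roberts and Sahu (2001) use the spectral radius of $B$, whereas (2) uses a norm. For general sweeps the spectral radius is not a valid bound, even after maximizing over $x$.

**Proposition 3** *There is a smooth $U$ on $\mathbb R^3$, with Hessian as close as desired to a constant positive definite matrix at all points, for which the coordinatewise sweep has $\rho(P)>\sup_x\rho(B(x))$.*

**Proof:** Suppose $Q$ has unit diagonal and off-diagonal entries $a,b,c$. The nonzero eigenvalues of $B$ solve

$$z^2-(a^2+b^2+c^2-abc)z+abc=0 .$$

Let $\bar Q$ have $a=b=c=1/2$. The roots are then non-real. After rescaling coordinates, it follows that for all $Q$ near $\bar Q$,

$$\rho(B)^2=\frac{Q_{12}Q_{13}Q_{23}}{Q_{11}Q_{22}Q_{33}} .$$

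For $Q=\bar Q+A$ this gives $\log\{8\rho(B)^2\}=G_1(A)+G_2(A)+O(|A|^3)$, where

$$G_1(A)=2\sum_{i<j}A_{ij}-\sum_iA_{ii},\qquad G_2(A)=\tfrac12\sum_iA_{ii}^2-2\sum_{i<j}A_{ij}^2 .$$

Take $v_1=(1,1,0)$, $v_2=(1,0,1)$, $v_3=(0,1,1)$ and $v_4=-3v_1+12v_2+4v_3=(9,1,16)$. Direct calculation shows that:

- $G_1(v_iv_i^\top)=0$ for each $i$;
- $G_2(v_iv_i^\top)$ equals $-1,-1,-1,-6097$ for $i=1,2,3,4$;
- $G_1(vv^\top)\ne0$ for $v=v_i\pm v_j$ with $i\ne j$.

Let $s_i=\sin(v_i^\top x)$ for $i\le3$, and $s_4=\cos(v_4^\top x)$. These periodic functions have no common zero, because $v_4$ is an integer combination of the other three vectors.

For $\psi=\sum_is_i$ we have $G_1(\nabla^2\psi)=0$ and

$$G_2(\nabla^2\psi)=\sum_iG_2(v_iv_i^\top)s_i^2+H,$$

where $H$ is a trigonometric polynomial with frequencies $v_i\pm v_j$, $i\ne j$. By the third property, some trigonometric polynomial $\chi$ satisfies $G_1(\nabla^2\chi)=-H$. Put $\phi=\alpha\psi+\alpha^2\chi$. At $Q=\bar Q+\nabla^2\phi(x)$, uniformly in $x$,

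$$\log\{8\rho(B)^2\}\le-\alpha^2\sum_is_i^2+O(\alpha^3).$$

Fix $\alpha>0$ so small that the supremum $\rho_0$ of these spectral radii is below $8^{-1/2}$.

Now let $U_\epsilon(x)=\frac12x^\top\bar Qx+\epsilon^2\phi(x/\epsilon)$. Then $\sup_x\rho(B(x))=\rho_0$ for every $\epsilon>0$. As $\epsilon\to0$, the ratio of the target to $\pi_0=N(0,\bar Q^{-1})$ tends to 1 uniformly. The $L^2$ spaces therefore coincide, and each conditional expectation converges in operator norm on $L^2(\pi_0)$. So $P_\epsilon\to P_0$ in that norm.

The Gaussian operator $P_0$ is Hilbert–Schmidt. It has a linear eigenfunction whose eigenvalue has modulus $8^{-1/2}$. Isolated eigenvalues of finite multiplicity are continuous under perturbations in norm (Kato, 1976, Section IV.3). Hence $\liminf_{\epsilon\to0}\rho(P_\epsilon)\ge8^{-1/2}>\rho_0$. □

## 4 Theoretical Justification

We assume the following throughout.

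(A1) $\pi\propto e^{-U}$ is a probability density on a product $\mathcal X\subseteq\mathbb R^d$ of open intervals.

(A2) $U$ is twice continuously differentiable, and $Q(x)=\nabla^2U(x)$ is positive definite at each $x\in\mathcal X$.

**Theorem 1** *Under (A1) and (A2), for any blocking, updating order and selection probabilities,*

$$\text{(a)}\quad\|P\|\le\sup_xr(x),\qquad\qquad\text{(b)}\quad\rho(R)\le\sup_x\{1-\gamma(x)\}.$$

**Theorem 2** *Under (A1) and (A2), for every $T\ge1$ and every measurable $f:\mathcal X\to[0,1]$,*

$$\operatorname{Var}(P^*f)\le\Big(1-\frac1T\Big)\operatorname{Var}(f)+\frac{\eta(T)}T. \tag{7}$$

*Consequently (6) holds for every $M$-warm $\nu$ and every $t\ge0$.*

Multiplying $U$ by a positive constant, or adding a linear function, does not change $r(\cdot)$ or $\gamma(\cdot)$. The next result shows that Theorem 1 is the best possible bound in terms of these functions, whatever $U$ is.

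**Theorem 3** *Assume (A1) and (A2), and let $x_0\in\mathcal X$. Let $P_n$ and $R_n$ be the samplers for*

$$\pi_n(x)\propto\exp[-n\{U(x)-x^\top\nabla U(x_0)\}].$$

*Then $\liminf_n\|P_n\|\ge r(x_0)$ and $\liminf_n\rho(R_n)\ge1-\gamma(x_0)$. Hence both parts of Theorem 1 become equalities on taking the supremum of the left side over $n$ and $x_0$.*

**Corollary 1** *Assume (A1) and (A2). The rate of convergence is at most the supremum over $x$ of the rate of the same sampler for $N(0,Q(x)^{-1})$ in each of these cases:*

1. *a sweep with two blocks;*
2. *a sweep in any order, when the blocks are the vertices of a tree and $Q_{ij}\equiv0$ for distinct non-neighbors $i,j$;*
3. *the forward–backward sweep $PP^*$;*
4. *the random scan.*

For two blocks, $\|P\|$ is the maximal correlation between $X_1$ and $X_2$ (Liu *et al.*, 1994). Theorem 1(a) then reads

$$\sup_{f,g}\operatorname{Corr}\{f(X_1),g(X_2)\}\le\sup_x\big|Q_{11}(x)^{-1/2}Q_{12}(x)Q_{22}(x)^{-1/2}\big| .$$

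For constant $Q$ this is the classical fact that linear functions maximize Gaussian correlation (Lancaster, 1957).

### 4.1 Three Lemmas

A *box* is a product of compact intervals, and smooth means smooth up to the boundary. Superscripts index scalar coordinates, listed in the order of the blocks. For a density proportional to $e^{-U}$, put $\delta^av=v\,\partial_aU-\partial_av$.

**Lemma 1** *Let $\pi\propto e^{-U}$ on a box, with $U$ smooth, and let $g$ be smooth with $\mathbb Eg=0$. There are smooth functions $w^1,\dots,w^d$ such that $g=\sum_a\delta^aw^a$, where $w^a$ depends only on $x^1,\dots,x^a$ and vanishes when $x^a$ is an endpoint of its interval. For every set $I$ of coordinates,*

$$\mathbb E\Big(\sum_{a\in I}\delta^aw^a\Big)^2=\mathbb E\sum_{a,b\in I}w^aw^b\,\partial_a\partial_bU+\mathbb E\sum_{a\in I}(\partial_aw^a)^2. \tag{8}$$

**Proof:** Let $\mu_a$ be the marginal density of $(x^1,\dots,x^a)$, and let $A_a$ be conditional expectation given these coordinates. Suppose $w^1,\dots,w^{a-1}$ have been chosen so that $g_a=g-\sum_{b<a}\delta^bw^b$ satisfies $A_{a-1}g_a=0$. This is true for $a=1$. Define

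$$w^a=-\frac1{\mu_a}\int^{x^a}(\mu_aA_ag_a)(x^1,\dots,x^{a-1},s)\,ds,$$

integrating from the left endpoint. It vanishes at the right endpoint because $A_{a-1}g_a=0$.

Now $\delta^aw^a=-\partial_a(\pi w^a)/\pi$, and $w^a$ is free of later coordinates. Hence

$$A_a\delta^aw^a=-\partial_a(\mu_aw^a)/\mu_a=A_ag_a .$$

So $A_ag_{a+1}=0$, and at $a=d$ we obtain $g_{d+1}=0$.

For (8), use $\partial_a\delta^bv=\delta^b\partial_av+v\,\partial_a\partial_bU$ and integrate by parts twice:

$$\mathbb E[\delta^aw^a\,\delta^bw^b]=\mathbb E[w^a\,\partial_a\delta^bw^b]=\mathbb E[w^aw^b\,\partial_a\partial_bU]+\mathbb E[\partial_bw^a\,\partial_aw^b].$$

There are no boundary terms. For the second integration, note that $w^a\partial_aw^b$ vanishes at the endpoints of $x^b$: the first factor does so if $a=b$, and the second if $a\ne b$. By triangularity, $\partial_bw^a\,\partial_aw^b=0$ for $a\ne b$. Summing over $a,b\in I$ gives (8). □

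The next lemma will be applied to the full conditional distributions. Part (c) is needed only for vector blocks in Theorem 2.

**Lemma 2** *Let $\mu\propto e^{-V}$ on a box, with $V$ smooth and convex. Let $f$ be smooth with $0\le f\le1$.*

*(a) There is a vector field $u$ such that, for all smooth $\phi$,*

$$\operatorname{Cov}_\mu(f,\phi)=E_\mu[u^\top\nabla\phi],\qquad E_\mu[u^\top\nabla^2V\,u]\le\operatorname{Var}_\mu(f). \tag{9}$$

*(b) In one dimension, $u$ can be chosen with $|u|$ at most the Mills ratio of $\mu$.*

*(c) In any dimension, $u$ can be chosen with $(E_\mu|u|^4)^{1/2}\le C_0E_\mu|X-E_\mu X|^2$, for a universal constant $C_0$.*

**Proof:** For (a), apply Lemma 1 to $f-E_\mu f$, integrate by parts, and use (8).

In one dimension $\mu u$ is, up to sign, the integral of $(f-E_\mu f)\mu$ over either tail. Since $|f-E_\mu f|\le1$, (b) follows.

For (c), first replace the box by a convex body with smooth boundary. Let $S_t$ be the semigroup generated by $\mathcal A=\Delta-\nabla V^\top\nabla$ with Neumann boundary conditions, and let $\kappa$ be its spectral gap. We use three standard consequences of convexity.

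- For smooth $\psi$ satisfying the boundary condition, $E_\mu(\mathcal A\psi)^2\ge E_\mu[\nabla\psi^\top\nabla^2V\,\nabla\psi]$. This follows from the weighted Reilly formula (Kolesnikov and Milman, 2017, Theorem 1.1).
- Pointwise, $2t|\nabla S_tf|^2\le S_t(f^2)$ (Bakry and Ledoux, 1996; see Wang, 2014, Chapter 3, for reflecting boundaries).
- For a universal $C$, $1/\kappa\le C\,E_\mu|X-E_\mu X|^2$ (Bobkov, 1999, Theorem 1.2, with Cheeger's inequality).

Let $\psi=\int_0^\infty S_t(f-E_\mu f)\,dt$. It is the smooth Neumann solution of $-\mathcal A\psi=f-E_\mu f$. By integration by parts and the first fact, $u=\nabla\psi$ satisfies (9).

The spectral theorem gives $E_\mu|\nabla S_tf|^2\le\sup_{s\ge\kappa}se^{-2st}\le e^{-\kappa t}/t$. Combining this with the second fact,

$$\|u\|_4\le\int_0^\infty t^{-1/2}e^{-\kappa t/4}\,dt\le4\kappa^{-1/2}.$$

The third fact gives the required bound with $C_0=16C$.

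Finally, exhaust the box from inside by smooth convex bodies, extend the resulting fields by zero, and take a weak limit point in $L^4(\mu)$. The identity in (9) passes to the limit, and so do the two inequalities, by weak lower semicontinuity. □

**Lemma 3** *Suppose that densities $\pi_n$ converge to $\pi$ in $L^1$, and that uniformly bounded functions $f_n$ converge to $f$ in $L^1(\pi)$. Let $E_i^n$ denote conditional expectation under $\pi_n$, set to zero where it is undefined. Then $E_i^nf_n\to E_if$ in $L^1(\pi)$. Consequently*

$$\operatorname{Var}_{\pi_n}(P_n^*f_n)\to\operatorname{Var}_\pi(P^*f),\qquad \operatorname{Var}_{\pi_n}(R_nf_n)\to\operatorname{Var}_\pi(Rf).$$

**Proof:** Let $\mu_n$ and $\mu$ be the marginal densities of $x_{-i}$. Both $\mu_n-\mu$ and

$$\mu_nE_i^nf_n-\mu E_if=\int(f_n\pi_n-f\pi)\,dx_i$$

tend to zero in $L^1(dx_{-i})$. Since the $E_i^nf_n$ are uniformly bounded, the first claim follows. Iterating it, and using boundedness again, gives the rest. □

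### 4.2 Proofs of the Main Results

**Proof of Theorem 2:** First suppose that $\pi$ is supported on a box and that $U$ and $f$ are smooth. Put

$$f_0=f,\qquad f_i=E_if_{i-1},\qquad g=f_k-\mathbb Ef,\qquad v=\mathbb Eg^2=\operatorname{Var}(P^*f).$$

Each $f_i$ is smooth and takes values in $[0,1]$. Also

$$\sum_{i=1}^k\mathbb E\operatorname{Var}_i(f_{i-1})=\operatorname{Var}(f)-v. \tag{10}$$

*Step 1: telescoping.* Apply Lemma 1 to $g$. Group the resulting field into blocks $w=(w_1,\dots,w_k)$, and write $\delta_jw_j$ for the sum of $\delta^aw^a$ over block $j$. By (8),

$$\mathbb E[w^\top Qw]\le v. \tag{11}$$

Since $f_j$ does not depend on $x_j$, integration by parts gives $\mathbb E[f_j\,\delta_jw_j]=0$. Put $\phi_i=\sum_{j<i}\delta_jw_j$. Then

$$v=\sum_j\mathbb E[(f_k-f_j)\,\delta_jw_j]=-\sum_{i=2}^k\mathbb E[(f_{i-1}-f_i)\,\phi_i]=-\sum_{i=2}^k\mathbb E\operatorname{Cov}_i(f_{i-1},\phi_i). \tag{12}$$

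For $j<i$, neither $w_j$ nor its derivatives depend on $x_i$. So $\phi_i$ depends on $x_i$ only through $\nabla U$, and

$$\nabla_i\phi_i=\sum_{j<i}Q_{ij}w_j=(Lw)_i. \tag{13}$$

*Step 2: the Gaussian calculation at each point.* Define

$$e_i=\frac{(Lw)_i^\top Q_{ii}^{-1}(Lw)_i}{\tau-1}.$$

Where $\tau=1$ we have $L=0$, and we set $e_i=0$. By (3), $\sum_ie_i\le w^\top Qw$ pointwise. Hence $\sum_i\mathbb Ee_i\le v$ by (11).

Fix $i\ge2$ and $x_{-i}$. Apply Lemma 2 to $f_{i-1}$ under $\pi(\cdot\mid x_{-i})$, and call the field $u_i$. Pointwise,

$$2|u_i^\top(Lw)_i|\le e_i+(\tau-1)\,u_i^\top Q_{ii}u_i .$$

Use $\tau-1\le(T-1)+(\tau-T)_+$ together with (9) and (13). This gives

$$2|\operatorname{Cov}_i(f_{i-1},\phi_i)|\le E_ie_i+(T-1)\operatorname{Var}_i(f_{i-1})+E_i\big[(\tau-T)_+\,u_i^\top Q_{ii}u_i\big]. \tag{14}$$

For a scalar block, Lemma 2(b) bounds the last term by $E_i[(\tau-T)_+Q_{ii}m_i^2]$. For a vector block, Lemma 2(c) bounds it by

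$$C_0\,\big(E_i[(\tau-T)_+^2|Q_{ii}|^2]\big)^{1/2}\,E_i|X_i-c_i|^2$$

for any constant vector $c_i$. Take $c_i=\mathbb EX_i$. Neither bound involves $u_i$, so no measurable choice of $u_i$ is needed. Each has expectation at most $\eta_i(T)$, by the Cauchy–Schwarz inequality in the second case.

Insert these bounds in (14), take expectations and sum over $i$. By (10) and (12),

$$2v\le v+(T-1)\{\operatorname{Var}(f)-v\}+\eta(T).$$

This rearranges to (7).

*Step 3: approximation.* Now assume only (A1) and (A2). Let $K\subset\mathcal X$ be a box and let $\pi_K$ be $\pi$ conditioned on $K$. Keep $c_i$ equal to the mean of $X_i$ under the original $\pi$.

Mollification gives smooth functions converging to $U$ in $C^2(K)$, with positive definite Hessians. The corresponding $Q$, $\tau$ and Mills ratios converge uniformly on $K$. Also $f$ is an $L^1(K)$ limit of smooth functions with values in $[0,1]$. By Lemma 3, (7) holds for $\pi_K$.

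Restriction to $K$ does not change $Q$ or $\tau$. It can only decrease $m_i$, because it shortens both tail integrals while the normalizing constant cancels. So the error term for $\pi_K$ is at most $\eta(T)/\pi(K)$. Let $K$ increase to $\mathcal X$ and apply Lemma 3 again. This proves (7).

*Step 4: iteration.* The operator $P^*$ preserves the range $[0,1]$, so (7) gives

$$\operatorname{Var}\{(P^*)^tf\}\le(1-1/T)^t\operatorname{Var}(f)+\eta(T).$$

Take $f=M^{-1}d\nu/d\pi$, for which $\operatorname{Var}(f)\le1/M$. The density of $\nu P^t$ relative to $\pi$ is $M(P^*)^tf$. Its variance bounds $\|\nu P^t-\pi\|_{TV}^2$, and (6) follows. □

**Proof of Theorem 1:** (a) If $\sup r=1$ there is nothing to prove. Otherwise take $T=\sup\tau$, so that $\eta(T)=0$. Then (7) says that

$$\operatorname{Var}(P^*f)\le(\sup r)^2\operatorname{Var}(f).$$

This extends to bounded $f$ by shifting and scaling, and to $L^2(\pi)$ by density. Finally $\|P\|=\|P^*\|$.

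(b) Let $\gamma_0=\inf\gamma$, which we may assume positive. Then $Q-\gamma_0\Theta^{-1}D$ is nonnegative definite everywhere. Its diagonal blocks show that $\gamma_0\le\theta_i$ for each $i$.

Work on a box with $U$ and $g$ smooth and $\mathbb Eg=0$, and take $w$ from Lemma 1. Applying (8) to each block, and then to all coordinates,

$$\gamma_0\sum_i\theta_i^{-1}\mathbb E(\delta_iw_i)^2\le\mathbb E\Big[w^\top Qw+\sum_a(\partial_aw^a)^2\Big]=\mathbb Eg^2 .$$

The Cauchy–Schwarz inequality now gives

$$\mathbb Eg^2=\sum_i\mathbb E[(g-E_ig)\,\delta_iw_i]\le\Big(\sum_i\theta_i\,\mathbb E\operatorname{Var}_i(g)\Big)^{1/2}\Big(\frac{\mathbb Eg^2}{\gamma_0}\Big)^{1/2}.$$

Thus $\mathbb E[g(g-Rg)]\ge\gamma_0\mathbb Eg^2$. Smooth functions are dense, and $R$ is self-adjoint and nonnegative. Hence $\rho(R)=\|R\|\le1-\gamma_0$ on mean zero functions. The approximation in Step 3 removes the extra assumptions. □

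**Proof of Theorem 3:** Substitute $x=x_0+z/\sqrt n$, which changes neither $\|P_n\|$ nor $\rho(R_n)$. The new negative log densities, normalized to vanish at $z=0$, are convex and nonnegative. They converge locally uniformly to $z^\top Q(x_0)z/2$. By convexity they eventually exceed $c|z|$ on $|z|\ge1$, for some $c>0$. So the densities converge in $L^1$ to that of $N(0,Q(x_0)^{-1})$.

By Lemma 3 and the density of bounded functions, the lower limits of the operator norms are at least the Gaussian operator norms. For the Gaussian target, $P$ maps $a^\top z$ to $a^\top Bz$, and $R$ maps it to $a^\top(I-\Theta D^{-1}Q)z$. Maximizing over $a$ shows that these norms are at least $r(x_0)$ and $1-\gamma(x_0)$. The last assertion follows by applying Theorem 1 to $\pi_n$. □

**Proof of Corollary 1:** The $E_i$ are orthogonal projections in $L^2(\pi)$. Likewise $B=\Pi_k\cdots\Pi_1$, where $\Pi_i$ replaces block $i$ by its Gaussian conditional mean and is an orthogonal projection for the inner product given by $Q$.

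The spectral radius of a product of two orthogonal projections is its squared norm. So for two blocks $\rho(P)=\|P\|^2$ and $\rho(B)=r^2$, and case 1 follows from Theorem 1(a). In case 3 the two rates are again $\|P\|^2$ and $r^2$. Case 4 is Theorem 1(b).

In case 2, non-neighboring blocks are conditionally independent given the others. Their $E_i$ commute, as do their $\Pi_i$. A cyclic shift of the factors preserves the spectral radius of a product. Any two orderings of a tree are connected by cyclic shifts and exchanges of consecutive non-neighbors (see the proof in Humphreys, 1990, Section 3.16). We may therefore two-color the tree and update all blocks of one color first, without changing $\rho(P)$ or any $\rho(B(x))$. This is a two-block sampler, and case 1 applies. □

## 5 Discussion

Under (A1) and (A2), a Gaussian calculation bounds the convergence of the Gibbs sampler however far the target is from normality, and in any dimension. Two changes to the proposal of Roberts and Sahu (2001) are needed. The Hessian must be examined across the posterior rather than only at the mode. For a general sweep, the spectral radius must be replaced by the norm in (2). Sections 2.3 and 3.4 show that the bound fails if either change is omitted.

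Several limitations remain. Our results are upper bounds. They are optimal in the sense of Theorem 3, but a particular target may converge faster. The constant $M$ of an easily constructed start can be exponentially large in the dimension, and Theorem 2 then calls for a correspondingly extreme level $T$. Joint log-concavity excludes most models with unknown variance components, so the mixed model results concern the sampler with those components held fixed. Whether a comparable principle holds when the Hessian is positive definite only with high posterior probability is not settled here.
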